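# The least uniform regret in sequential choice from normal populations

Claude

*Autonomous unpublished manuscript*

ABSTRACT **For normal populations with known variances we find, to within $o(1)$, the smallest multiple of the Lai–Robbins constant that bounds the regret for all values of the means at once, both when the horizon is known and when it is not.**

**Introduction.** There are $N\ge2$ populations, and the $j$th sample from population $i$ yields $Y_{ij}$. The $Y_{ij}$ are independent and normal; their means $\mu_i$ are unknown and their variances $\sigma_i^2>0$ are given. A policy $\pi$, possibly randomized, selects one population at each time on the basis of the earlier outcomes. Let $n_i(t)$ count the samples from $i$ up to time $t$, and put $\mu^*=\max\mu_i$, $\Delta_i=\mu^*-\mu_i$, and $I_i=\Delta_i^2/2\sigma_i^2$. The regret and the Lai–Robbins constant are

$$R^\pi_\mu(t)=\sum_i\Delta_i\,\mathbf E^\pi_\mu n_i(t),\qquad M(\mu)=\sum_{i:\Delta_i>0}\Delta_i/I_i .$$

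Katehakis and Robbins (1) proved that the policy $\pi^0$ with index $\bar Y_{in}+\sigma_i(2\log t/n)^{1/2}$ has regret $M(\mu)\log t+o(\log t)$ for each fixed $\mu$. By Lai and Robbins (2), no policy whose regret is subpolynomial for every $\mu$ has a smaller leading term.

We make this theorem uniform in $\mu$, remove the restriction on the competing policies, and determine the best remainder. Let $r^\pi(t)$ be the least number such that

$$R^\pi_\mu(t)\le M(\mu)\,r^\pi(t)+\sum_i\Delta_i\quad\text{for all }\mu\in\mathbb R^N. \qquad[1]$$

The last sum is the cost of one sample from each population. *Theorem 1* shows that

$$\inf_\pi\ \limsup_{t\to\infty}\ \{r^\pi(t)-\log t+\tfrac12\log\log t+\log\log\log t\}=c_1, \qquad[2]$$

and that, when the policy may depend on the horizon $T$,

$$\inf_\pi r^\pi(T)=\log T-\tfrac32\log\log T-\log\log\log T+c_2+o(1). \qquad[3]$$

The constants involve two functions from renewal theory. With $\phi$ and $\Phi$ the standard normal density and distribution function, and $x>0$, let

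$$\nu(x)=\frac2{x^2}\exp\Big\{-2\sum_{n\ge1}\frac1n\Phi(-x\sqrt n/2)\Big\},$$

$$\rho(x)=1+\frac{x^2}4-\sum_{n\ge1}\Big\{\frac x{\sqrt n}\phi(x\sqrt n/2)-\frac{x^2}2\Phi(-x\sqrt n/2)\Big\}.$$

Put $\psi_0(x)=(x^2+1)/2-\rho(x)$. For a function $\psi$ define

$$q_\psi(y)=\frac{y^2}{\sqrt\pi}\int_0^\infty\nu(x)e^{-\psi(x)-2y/x}\,\frac{dx}x,$$

and write $q_0$ for $q_{\psi_0}$. With $\kappa=\max\sigma_i/\min\sigma_i$, the constants are

$$e^{c_1}=\frac{\kappa^2}4\int_0^\infty q_0(y)\frac{dy}y=\frac{\kappa^2}{16\sqrt\pi}\int_0^\infty x\nu(x)e^{-\psi_0(x)}dx,\qquad e^{c_2}=\frac{\kappa^2}4\max_{y>0}q_0(y). \qquad[4]$$

Index policies suffice. For a real number $c$ and $L=\log t$, set

$$v_1(t)=L-\tfrac12\log L-\log\log L+c,\qquad v_2(t)=v_1(t)-\log L.$$

Given $c>c_1$, choose $\gamma\in(1,2)$, $\eta\in(0,1)$, and $K$ so that $\psi(x)=\min\{\psi_0(x),K+\gamma\log x\}$ satisfies

$$\kappa^2e^{-c}\int_0^\infty q_\psi(y)\,dy/y<2\gamma(1-\eta)^2. \qquad[5]$$

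With $v=v_1$, and $\bar Y_{in}$ the mean of the first $n$ outcomes from $i$, define

$$u_i(t,n)=\bar Y_{in}+\sigma_i\{2b(t,n)/n\}^{1/2},\qquad b(t,n)=v(t)+\psi\big((2\log t/n)^{1/2}\big). \qquad[6]$$

For $t$ below a large constant $t_0$, use $b(t_0,n)$ instead. The policy $\pi^c$ samples each population once and then chooses, at time $t+1$, a population that maximizes $u_i(t,n_i(t))$. For a known horizon $T$ and $c>c_2$, the policy $\pi^{c,T}$ differs in three respects: $\max q_\psi$ replaces the integral in **5**, $v=v_2$, and the index is $u_i(T,n_i(t))$ at all times.

The closest earlier result is due to Ren and Zhang (3). For equal variances and a known horizon they obtain
$$r^\pi(T)\le\log T-\tfrac32\log\log T+\tfrac12-\log\sqrt\pi+o(1).$$
Eq. **3** lowers this by an unbounded amount and shows that no further improvement is possible. Without a horizon, Theorem 8.1 of Lattimore and Szepesvári (4) gives $\log t+O((\log t)^{2/3})$. The lower bound of Garivier, Ménard, and Stoltz (5) has the form $\log t-O(\log\log t)$. Negative terms of order $\log\log t$ for bounded outcomes appear in refs. 6 and 7, and other finite-time guarantees for normal outcomes in ref. 8.

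Several of our tools are borrowed. Boundaries that fall as $n$ grows go back to Lai (9). Eq. **10** and the method of *Lemmata 1* and *2* are those of Lai and Siegmund (10), and the counting in *Lemma 3* builds on refs. 1 and 3. *Lemma 4* follows the ideas of Pollak (11) and Lorden (12) on tests that are optimal to within $o(1)$. The use of disjoint events in *Lemma 5* is Rissanen's (13).

**The Optimality Theorem.** Three lemmata give the upper bounds and two give the lower bounds. Throughout, $v$ is either $v_1$ or $v_2$, $C$ is a constant that may change from line to line, and a quantity is *negligible* if it is $O(L^{-p})$ for every $p$. Put $w(t)=e^{-v(t)}L^{-3/2}$, so that

$$w(t)=e^{-c}\frac{\log L}{tL}\ \text{ if }v=v_1,\qquad w(t)=e^{-c}\frac{\log L}{t}\ \text{ if }v=v_2. \qquad[7]$$

The terms of the series for $\rho$ are positive, so $\psi_0(x)\ge x^2/4-1/2$. Hence $\psi=K+\gamma\log x$ outside a compact subinterval of $(0,\infty)$. As $\psi_0$ is smooth, $\psi$ is Lipschitz in $\log x$. Since $\nu(x)\le\min(1,2/x^2)$, we have $q_{\gamma\log}(y)\le C\min(y^{2-\gamma},y^{-\gamma})$, and the same bound holds for $q_0$. Thus $c_1$ and $c_2$ are finite. Also $q_\psi\le q_0+e^{-K}q_{\gamma\log}$, so **5** can be met by taking $\gamma$ near 2, $\eta$ small, and then $K$ large. We take $t_0$ so large that $b(t,n)$ is nondecreasing in $t$ and, for some $b_0>0$,

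$$b_0L\le b(t,n)\le2L\qquad(t\ge t_0,\ n\le2t). \qquad[8]$$

Under $\mathbf P_\theta$ let $S_n$ be a random walk with $N(\theta,1)$ steps. Put $G_n=S_n^2/2n$ and

$$\tau_t=\min\{n\le2t:S_n>(2nb(t,n))^{1/2}\},\qquad\min\emptyset=\infty. \qquad[9]$$

The integral of $e^{\theta S_n-n\theta^2/2}$ over $\theta$ is $(2\pi/n)^{1/2}e^{G_n}$. Therefore, for a stopping time $\tau$ and an event $B\subset\{1\le\tau<\infty\}$ determined at time $\tau$,

$$\mathbf P_{-\varepsilon}(B)=\int_{-\infty}^\infty\mathbf E_\theta\big[(\tau/2\pi)^{1/2}e^{-G_\tau-\varepsilon S_\tau-\varepsilon^2\tau/2};B\big]\,d\theta. \qquad[10]$$

For $\delta>0$ put $I=\delta^2/2$ and $\ell_n=\delta S_n-nI$. Let $\zeta_h=\min\{n\ge0:\ell_n\ge h\}$, with overshoot $\chi_h=\ell_{\zeta_h}-h$. We use two classical facts.

(*F1*) Under $\mathbf P_\delta$, as $h\to\infty$, $\chi_h$ converges in law to a continuous variable $\chi$ with $\mathbf E\chi=\rho(\delta)$ and $\mathbf Ee^{-\chi}=\nu(\delta)$ (ref. 14, chapters 2 and 3).

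(*F2*) For each $p>0$, the minimum of $p\,\mathbf E_\delta\tau+\mathbf P_0(\tau<\infty)$ over stopping times $\tau\ge0$ is attained by $\zeta_h$ for some $h\ge0$ (12, 15).

The normal law has increasing failure rate, so for $h>0$ the overshoot is stochastically no larger than $\ell_1$ conditioned to be positive. This provides uniform integrability.

We also need $f(\delta,h)=\mathbf E_\delta\chi_h$ to tend to $\rho(\delta_0)$ when $h\to\infty$ and $\delta\to\delta_0>0$ together. For $h>h'$, the Markov property gives $f(\delta,h)=\mathbf E_\delta f(\delta,h'-\chi_{h-h'})$. For fixed $h'$, $f(\delta,\cdot)\to f(\delta_0,\cdot)$ uniformly on $(-\infty,h']$, because the law of $(\ell_n)$ stopped at $\zeta_{h'}$ is continuous in $\delta$ in total variation. Letting $h'\to\infty$ and using *F1* proves the claim.

Finally, let $\delta$ stay in a compact subset of $(0,\infty)$, and put

$$n_\pm=\lfloor L/I\pm L^{2/3}\rfloor,\qquad W_n=S_n-n\delta,\qquad\xi=W_{n_-}^2/2n_- .$$

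Then $\mathbf E_\delta\xi=1/2$. Let $\mathcal E$ be the event that $|W_n|\le L^{1/20}n^{1/2}$ for $n\le n_+$ and $|W_n-W_{n_-}|\le L^{1/20}(n-n_-)^{1/2}$ for $n_-\le n\le n_+$. Its complement has negligible $\mathbf P_\delta$-probability. Since $G_n=\ell_n+W_n^2/2n$, we have uniformly on $\mathcal E$

$$\begin{aligned}&\ell_n=nI+O(L^{11/20}),\quad G_n=nI+O(L^{11/20})&&(n\le n_+),\\&G_n=\ell_n+\xi+O(L^{-1/15}),\quad S_n=2L/\delta+O(L^{2/3})&&(n_-\le n\le n_+).\end{aligned} \qquad[11]$$

LEMMA 1. *Let $t\to\infty$ and $\delta\to\delta_0\in(0,\infty)$. Then eventually $n_-<\tau_t\le n_+$ on $\mathcal E$, and*
$$I\,\{\mathbf E_\delta\min(\tau_t,t)-1\}\le v(t)+o(1).$$
*If $\delta$ is fixed, $G_{\tau_t}-v(t)-\psi(\delta)$ converges in law to $\chi$.*

*Proof:* Let $\tau^z$ be the first $n\ge n_-$ with $\ell_n+\xi\ge v+\psi(\delta)+z$. We have $b(t,n)\ge v-C$ for $n\le n_+$, and $b(t,n)=v+\psi(\delta)+o(1)$ for $n_-\le n\le n_+$. So for fixed $z>0$ and large $t$, **11** gives

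$$n_-<\tau^{-z}\le\tau_t\le\tau^z\le n_+\quad\text{on }\mathcal E. \qquad[12]$$

Condition on the first $n_-$ steps. The distance that $\ell_n$ must still travel tends to infinity on $\mathcal E$, and its second moment is $O(L^2)$. The mean overshoot at $\tau^z$ therefore tends to $\rho(\delta_0)$. By Wald's identity and $\psi\le\psi_0$,

$$I\,\mathbf E_\delta\tau^z=v+\psi(\delta)+z-\tfrac12+\rho(\delta_0)+o(1)\le v+I+z+o(1).$$

By **8**, $\mathbf P_\delta(\tau_t>n)\le e^{-n\delta^2/8}$ for $16L/\delta^2\le n\le t$. Hence $\mathcal E^c$ contributes $o(1)$ to $\mathbf E_\delta\min(\tau_t,t)$, and the inequality follows as $z\to0$.

The times $\tau^{-z}$ and $\tau^z$ differ only if the overshoot at $\tau^{-z}$ is less than $2z$. Since $\chi$ is continuous, **12** implies $\mathbf P_\delta(\tau_t=\tau^0)\to1$. The last assertion now follows from *F1* and **11**. □

Put $Q_t(\varepsilon)=\mathbf P_{-\varepsilon}(\tau_t<\infty)$, and for $t\ge t_0$ define $g_t$ by
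$$\varepsilon^2Q_t(\varepsilon)=w(t)\,g_t(\varepsilon\log t).$$
For $t<t_0$ we have $Q_t\le Q_{t_0}$.

LEMMA 2. (i) *$Q_t(0)\le Ct^{-(2-\gamma)/4}$, and $g_t(y)\le C\min(y^{2-\gamma},y^{-\gamma})$ for all $y>0$.*

(ii) *If $t\to\infty$ and $y_t\to y\in(0,\infty)$, then $\limsup g_t(y_t)\le q_\psi(y)$.*

*Proof:* Divide the range $n\le2t$ into blocks $m\le n<2m$, where $m=1,2,4,\dots$. For one block, put $x=(2L/m)^{1/2}$ and let $\beta$ be the least value of $b(t,n)$ on it. Then $\beta\ge v+\gamma\log x-C$.

We bound in two ways the $\mathbf P_0$-probability that $S_n>(2n\beta)^{1/2}$ somewhere in the block. Adding normal tails gives $Cme^{-\beta}L^{-1/2}$. Alternatively, cover the block by $O(L^{1/2})$ intervals $[m',m'(1+\beta^{-1/2})]$. A crossing in such an interval forces $\theta S_n-n\theta^2/2\ge\beta-1/4$ for $\theta=(2\beta/m')^{1/2}$. By the martingale maximal inequality, this has probability at most $e^{1/4-\beta}$.

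At the first crossing in the block, $d\mathbf P_{-\varepsilon}/d\mathbf P_0\le\exp\{-\varepsilon(2m\beta)^{1/2}\}$. So for $y\ge0$ the block contributes to $Q_t(y/L)$ at most

$$Ce^{-v}L^{1/2}\,x^{-\gamma}\min(1,x^{-2})\,e^{-y/(Cx)}. \qquad[13]$$

The values of $x$ form a geometric progression and are at least $(L/t)^{1/2}$. Summing **13** proves *i*.

For *ii*, put $\varepsilon=y_t/L$ and $B=\{2L/k^2\le\tau_t\le2Lk^2\}$. By **13**, the values of $\tau_t$ outside this range contribute to $g_t(y_t)$ an amount that tends to 0 as $k\to\infty$, uniformly for large $t$.

Fix $k$ and multiply **10** by $\varepsilon^2/w(t)$. The variable under the expectation is then bounded. For $\theta<-1$ we have $\mathbf P_\theta(B)\le\sum_{n\ge1}e^{-n\theta^2/2}$. For $\theta>2k$ we have $\mathbf P_\theta(B)\le e^{-(\theta-2k)^2/2}$, as is seen from $S_n$ at $n=\lceil L/k^2\rceil$. The integrand in $\theta$ is thus dominated. It tends to 0 for $\theta\le0$, by *i*. For $\theta>0$, *Lemma 1* and **11** bound its upper limit by
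$$\pi^{-1/2}y^2\theta^{-1}\nu(\theta)e^{-\psi(\theta)-2y/\theta},$$
whose integral is $q_\psi(y)$. □

LEMMA 3. *Under $\pi^c$ or $\pi^{c,T}$, as $T\to\infty$,*
$$I_i\{\mathbf En_i(T)-1\}\le v(T)+o(1),$$
*uniformly over all $\mu$ and all $i$ with $\Delta_i>0$.*

*Proof:* Here $L=\log T$. It suffices to treat sequences of $T$ and $\mu$ along which $\delta=\Delta_i/\sigma_i$ has a limit $\delta_0\in[0,\infty]$. Let $a$ be a best population, and put $I=I_i$ and $\varepsilon=(1-\eta)\delta/\kappa$. We begin with $\pi^c$.

Let $U$ count the times $t<T$ at which $\min_{n\le t}u_a(t,n)<\mu_i+\eta\Delta_i$. Since $\mu_i+\eta\Delta_i\le\mu^*-\sigma_a\varepsilon$, time $t$ is counted with probability at most $Q_t(\varepsilon)$.

Put $t_1=\lceil e^{\sqrt L}\rceil$, and let $A$ be the event that $u_a(t,n)\ge\mu^*$ whenever $t\ge t_1$ and $n\le t$. Monotonicity in $t$ gives $\mathbf P(A^c)\le\sum_{k\ge0}Q_{2^kt_1}(0)$, which is negligible. Define

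$$D(t)=\{n\le t:u_i(t,n)\ge\mu_i+\eta\Delta_i\},\qquad D^*=\{n\le T:u_i(T,n)\ge\mu^*\}.$$

When $i$ is chosen, its index is at least that of $a$. It is chosen at most once at each sample size. Hence

$$n_i(t)-1\le|D(t)|+U\ \ (t\le T),\qquad n_i(T)-1\le|D^*\cup D(t_1)|+U\ \text{ on }A. \qquad[14]$$

By **8**, for $t\ge t_0$,

$$\mathbf P\{n\in D(t)\}\le e^{-n\eta^2\delta^2/8}\quad\text{if }n\eta^2\delta^2\ge16\log t. \qquad[15]$$

In particular $I\,\mathbf E|D(T)|\le CL$.

*Case $0<\delta_0<\infty$.* Form $\tau_T$ from $S_n=\sum_{j\le n}(\mu^*-Y_{ij})/\sigma_i$, and put $B=A\cap\{n_i(t_1)\le n_-<\tau_T\}$. On $B$, population $i$ is not chosen at sample size $\tau_T$ by time $T$, so $n_i(T)\le\min(\tau_T,T)$.

By **7** and *Lemma 2i*, the series $\sum_tQ_t(\varepsilon)$ converges uniformly in the present range of $\varepsilon$. Thus, for every $\alpha>0$,

$$\mathbf E(U-\alpha L)^+\le\sum_{t>\alpha L}Q_t(\varepsilon)\to0,$$

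and so $\mathbf P(U>n_-/3)=o(1/L)$. By **15**, $\mathbf P\{|D(t_1)|>n_-/3\}$ is negligible. With **14** and *Lemma 1*, these bounds give $\mathbf P(B^c)=o(1/L)$. For a large fixed $\alpha$, **14** and **15** then yield

$$\mathbf E[n_i(T);B^c]\le(1+2\alpha L)\mathbf P(B^c)+\mathbf E(|D(T)|-\alpha L)^++\mathbf E(U-\alpha L)^+\to0.$$

*Lemma 1* completes this case.

*Cases $\delta_0=0$ and $\delta_0=\infty$.* By **14** and the independence of the populations,

$$\mathbf En_i(T)-1\le\mathbf E|D^*|+\mathbf E|D(t_1)\setminus D^*|+\mathbf P(A^c)\,\mathbf E|D(T)|+\mathbf EU.$$

The third term is $o(1/I)$. If $n\in D(t_1)\setminus D^*$, then $u_i(T,n)-u_i(t_1,n)<\Delta_i$, which by **8** forces $n\delta^2\ge b_0L$ for large $T$. So **15** shows that the second term is also $o(1/I)$.

For the first term, let $\tilde\delta$ be the point of $[1/L,\sqrt L]$ nearest to $\delta$, and put $\beta=v(T)+K+\gamma\log(2\tilde\delta)$. Then $\beta\sim L$, and $b(T,n)\le\beta$ when $n\delta^2>L/2$. With $Z$ standard normal, it follows that $\mathbf E|D^*|\le\mathbf E\lfloor X\rfloor$, where

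$$X=\delta^{-2}\max\{L/2,(Z+\sqrt{2\beta})^2\},\qquad I\,\mathbf EX=\beta+\tfrac12+o(1).$$

As $Z$ runs over $[0,1]$, $X$ covers an interval whose length $d$ is of order $\sqrt L/\delta^2$, with density at least $1/(Cd)$. The fractional part averages at least $\min(1,d)/4$ over any interval of length $d$. Therefore

$$I\{\mathbf En_i(T)-1\}\le v(T)+\gamma\log\tilde\delta-C^{-1}\min(\delta^2,\sqrt L)+I\,\mathbf EU+C. \qquad[16]$$

If $\delta\to\infty$, then $I\,\mathbf EU=O(\delta^{-\gamma})$ by *Lemma 2i*. The right side of **16** is then eventually less than $v(T)$.

If $\delta\to0$, put $\lambda=\log(1/\tilde\delta)$, which tends to infinity. For $t_0\le t\le T$ and $y=\varepsilon\log t$ we have

$$\log\log t\le\lambda+\log^+y+C. \qquad[17]$$

The weight $1/(t\log t)$ is at most the $dy/y$ measure of $(\varepsilon\log(t-1),\varepsilon\log t]$. Using **7**, **17**, and Fatou's lemma for upper limits, with the domination and the limit supplied by *Lemma 2*, we obtain

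$$\varepsilon^2\mathbf EU\le C+\sum_{t=t_0}^Tw(t)g_t(\varepsilon\log t)\le e^{-c}\lambda\Big\{\int_0^\infty q_\psi(y)\frac{dy}y+o(1)\Big\}.$$

Since $I=\kappa^2\varepsilon^2/\{2(1-\eta)^2\}$, **5** gives $\limsup I\,\mathbf EU/\lambda<\gamma$. Again the right side of **16** is eventually less than $v(T)$.

*The policy $\pi^{c,T}$.* Let $A=\{\min_{n\le T}u_a(T,n)\ge\mu^*\}$. Let $U=T$ if this minimum is less than $\mu_i+\eta\Delta_i$, and $U=0$ otherwise. On $A$ we have both $n_i(T)\le\min(\tau_T,T)$ and $n_i(T)-1\le|D^*|$. Off $A$ we have $n_i(T)-1\le|D(T)|+U$. Moreover,

$$\mathbf P(A^c)\le Q_T(0),\qquad\varepsilon^2\mathbf EU\le e^{-c}g_T(\varepsilon L)\log L.$$

In particular **16** still holds. If $\delta_0>0$, *Lemma 2i* gives $I\,\mathbf EU\to0$, and we conclude by *Lemma 1* when $\delta_0<\infty$ and by **16** when $\delta_0=\infty$. If $\delta_0=0$, *Lemma 2* and **17** give $\varepsilon^2\mathbf EU\le e^{-c}\lambda\{\max q_\psi+o(1)\}$, and we conclude by **16** and the choice of $\gamma,\eta,K$. □

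The next lemma is a converse to *Lemmata 1* and *2*. Its stopping times may use randomness that is independent of the walk and whose law does not depend on $\theta$. In this lemma and the next, $c$ is any real number.

LEMMA 4. *Let $t\to\infty$ along a sequence, with $L=\log t$. Suppose that the stopping times $\tau=\tau(t)$ satisfy $\mathbf P_{-1/L}(\tau\le L^2)\le CL^3/t$ and, for each fixed $\delta>0$,*
$$I(\mathbf E_\delta\tau-1)\le v(t)+o(1).$$
*If $\varepsilon L\to y\in(0,\infty)$, then*
$$\liminf\ \varepsilon^2\,\mathbf P_{-\varepsilon}(\tau\le L^2)/w(t)\ge q_0(y).$$

*Proof:* Fix $\delta>0$. On $\mathcal E$, the log likelihood ratio of $\mathbf P_\delta$ to $\mathbf P_{-1/L}$ at time $n_-$ is at most $L-IL^{2/3}/2$ for large $t$. The first hypothesis therefore makes $\mathbf P_\delta(\tau\le n_-)$ negligible.

Consider the optimal stopping value

$$V(x)=\inf_\zeta\mathbf E_\delta\{x+\ell_\zeta+e^{-x-\ell_\zeta}\}=\inf_\zeta\{x+I\,\mathbf E_\delta\zeta+e^{-x}\mathbf P_0(\zeta<\infty)\},$$

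where $\zeta\ge0$ ranges over stopping times with finite mean under $\mathbf P_\delta$. Taking one step before proceeding optimally shows that $V(x)\le\mathbf E_\delta V(x+\ell_1)$. Stopping at once, or at $\zeta_{-x}$, shows that

$$1\le V(x)\le x+\min(e^{-x},C+|x|). \qquad[18]$$

By *F2*,
$$V(x)=\min_{h\ge0}\{x+h+\mathbf E_\delta\chi_h+e^{-x-h}\mathbf E_\delta e^{-\chi_h}\}.$$
The overshoots have bounded means, so the minimizing value of $x+h$ stays bounded as $x\to-\infty$. Hence *F1* gives

$$V(-\infty)=\min_z\{z+\rho(\delta)+\nu(\delta)e^{-z}\}=1+\rho(\delta)+\log\nu(\delta).$$

Put $\beta=v+\psi_0(\delta)-\log\nu(\delta)$ and $x_n=\ell_n+\xi-\beta$ for $n\ge n_-$. Let $\tau'$ be the point of $[n_-,n_+]$ nearest to $\tau$. The sequence $V(x_n)$ is a submartingale, and $x_{n_-}\to-\infty$ in probability. Thus

$$\mathbf E_\delta V(x_{\tau'})\ge1+\rho(\delta)+\log\nu(\delta)-o(1).$$

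On the other hand, $\mathbf E_\delta\tau'\le\mathbf E_\delta\tau+o(1)$, so the second hypothesis gives

$$\mathbf E_\delta x_{\tau'}=I\,\mathbf E_\delta\tau'+\tfrac12-\beta\le\rho(\delta)+\log\nu(\delta)+o(1).$$

It follows that $\mathbf E_\delta\{V(x_{\tau'})-x_{\tau'}\}\ge1-o(1)$.

Bound this expectation by **18**. The event $\mathcal E^c\cup\{\tau\le n_-\}$ contributes at most $o(1)$, because its probability is negligible and $\mathbf E_\delta x_{\tau'}^2$ is at most a power of $L$. So does $\mathcal E\cap\{\tau>n_+\}$, on which $x_{\tau'}\to\infty$ uniformly. On the remaining event $H=\mathcal E\cap\{n_-<\tau\le n_+\}$ we have $G_\tau=x_\tau+\beta+o(1)$. Therefore

$$\mathbf E_\delta[e^{-G_\tau};H]\ge(1-o(1))\,\nu(\delta)e^{-v-\psi_0(\delta)}.$$

On $H$ we also have $\tau/L\to2/\delta^2$ and $\varepsilon S_\tau\to2y/\delta$, uniformly. Apply **10** to $\{1\le\tau\le L^2\}$ and use Fatou's lemma over $\theta=\delta>0$. □

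LEMMA 5. (i) *If some policy has $r^\pi(t)\le v_1(t)$ for all large $t$, then $c\ge c_1$.*

(ii) *If for infinitely many $T$ there is a policy with $r^\pi(T)\le v_2(T)$, then $c\ge c_2$.*

*Proof:* Let $T\to\infty$, $L=\log T$, and $m=\lceil L^6\rceil$. In case *i* we use the hypothesis at times $t\in[T^\alpha,T]$, for fixed $\alpha>0$. In case *ii* we use it only at $t=T$. Label the populations so that $\sigma_1/\sigma_2=\kappa$. Put $\mu_k=-L^2$ for $k\ge3$, and keep $\mu_1,\mu_2$ bounded.

The probability that $n_k(t)=0$ does not depend on $\mu_k$. Letting $\mu_k\to+\infty$ in **1** shows that it is at most $N/t$, so $\mathbf En_k(t)-1\ge-N/t$. Also, the populations $k\ge3$ contribute $O(L^{-2})$ to $M(\mu)$. Hence, if $\{i,j\}=\{1,2\}$ and $\mu_i>\mu_j$, **1** implies

$$I_j\{\mathbf En_j(t)-1\}\le v(t)+o(1),\qquad I_j\,\mathbf E\{t-n_i(t)\}\le v(t)+O(1). \qquad[19]$$

The second inequality has two consequences:

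$$\mathbf P\{n_i(t)\le m\}\le CL/(tI_j), \qquad[20]$$

$$I_j\,\mathbf E\min\{n_j(t),m\}+I_j\sum_{s=2m+1}^t\mathbf P\{n_i(s)\le m\}\le v(t)+O(1). \qquad[21]$$

For **21**, let $z$ be the number of $s\in(2m,t]$ with $n_i(s)\le m$. Then $t-n_i(t)\ge m+z$ if $z>0$, and $t-n_i(t)\ge n_j(t)$ in any case.

Given the other populations and the randomization, $n_j(t)$ is a stopping time for the outcomes of $j$. Suppose $\mathbf P$ and $\mathbf P'$ differ only in $\mu_j$, by an amount $\sigma_jd$. Let $B\subset\{n_j(t)\le m\}$ be determined by the history up to time $t$. Wald's identity and the data-processing inequality give

$$\tfrac12d^2\,\mathbf E\min\{n_j(t),m\}\ge\mathbf P(B)\log\{1/\mathbf P'(B)\}-\log2. \qquad[22]$$

We apply these inequalities to gaps of order $L^{-2}$, $L^{-1}$, and 1 in turn.

*Gap of order $L^{-2}$.* Let $\mathbf P^*$ correspond to $\mu_1=0$, $\mu_2=L^{-2}$. By **19**, the event $\{n_1(T)\le m\}$ has $\mathbf P^*$-probability $1-O(1/L)$. If $\mu_1$ is raised to $L^{-2}+L^{-3}$, its probability is at most $CL^7/T$, by **20**. So **22** gives $I_1\mathbf E^*\min\{n_1(T),m\}\ge L-O(\log L)$, and **21** gives

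$$\sum_{s=2m+1}^T\mathbf P^*\{n_2(s)\le m\}\le CL^4\log L.$$

Consequently there is a time $t\in[\sqrt T,T]$ with

$$\mathbf P^*\{n_2(t)\le m\}\le Ce^{-v(t)}L^{5/2}. \qquad[23]$$

In case *i* this holds because the sum of $1/s$ over that interval is asymptotic to $L/2$. In case *ii* it holds with $t=T$, because the summands decrease. Fix this $t$.

*Gap of order $L^{-1}$.* Fix $0<y_1<y_2$, and take $J=\lfloor\sqrt L/\log L\rfloor$ equally spaced points $\varepsilon_k$ spanning $[y_1/L,y_2/L]$. Let $\mathbf P^k$ correspond to $\mu_1=0$, $\mu_2=-\sigma_1\varepsilon_k$. It differs from $\mathbf P^*$ by the standardized amount
$$d_k=\kappa\varepsilon_k+L^{-2}/\sigma_2=\kappa\varepsilon_k\{1+O(1/L)\}.$$
Put $n_0=\lfloor L/(4\max d_k^2)\rfloor$, which is of order $L^3$. Let $B_k$ be the event that $n_0\le n_2(t)\le m$ and that $-\bar Y_{2n_0}/\sigma_1$ is nearer to $\varepsilon_k$ than to the other points.

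We claim that $\mathbf P^k(B_k)=1-O(1/L)$, uniformly in $k$. The Cauchy–Schwarz inequality and **23** give

$$\mathbf P^k\{n_2(t)<n_0\}\le e^{n_0d_k^2/2}\,\mathbf P^*\{n_2(t)<n_0\}^{1/2}\le T^{-1/8+o(1)}.$$

By **19**, $\mathbf P^k\{n_2(t)>m\}=O(L^{-3})$. The spacing of the points is of order $\log L$ standard errors, so the remaining condition fails with negligible probability. This proves the claim.

The $B_k$ are disjoint, so by **23** one of them has $\mathbf P^*(B_k)\le Ce^{-v(t)}L^2\log L$. Fix this $k$, and write $\varepsilon=\varepsilon_k$, so that $I_2=\kappa^2\varepsilon^2/2$. By **22**,

$$I_2\,\mathbf E^k\min\{n_2(t),m\}\ge v(t)-(2+o(1))\log L.$$

Then **21** yields

$$\kappa^2\varepsilon^2\sum_{s=2m+1}^t\mathbf P^k\{n_1(s)\le m\}\le(4+o(1))\log L. \qquad[24]$$

*Gap of order 1.* Keep $\mu_2=-\sigma_1\varepsilon$, and let $\mu_1=\mu_2-\sigma_1\theta$ vary. The walk $S_n=\sum_{j\le n}(\mu_2-Y_{1j})/\sigma_1$ has drift $\theta$, and $\mathbf P^k$ is the case $\theta=-\varepsilon$. By **19** and **20**, *Lemma 4* applies to $\tau=n_1(s)$ along any sequence of times $s$ at which we may use the hypothesis.

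In case *i*, fix $0<z_0<y_1/2$. The times $s$ with $z_0\le\varepsilon\log s\le y_1/2$ lie in $[T^{z_0/y_2},\sqrt T]$. Uniformly over them,

$$\varepsilon^2\,\mathbf P^k\{n_1(s)\le m\}\ge\frac{e^{-c}\log L}{s\log s}\{q_0(\varepsilon\log s)-o(1)\}.$$

Summing and comparing with **24**, we find
$$\kappa^2e^{-c}\int_{z_0}^{y_1/2}q_0(z)\,dz/z\le4.$$
Letting $z_0\to0$ and $y_1\to\infty$ gives $c\ge c_1$.

In case *ii*, the sum in **24** is at least $(T-2m)\mathbf P^k\{n_1(T)\le m\}$. Along a subsequence, $\varepsilon L\to z\in[y_1,y_2]$, and *Lemma 4* gives $\kappa^2e^{-c}q_0(z)\le4$. Shrinking $[y_1,y_2]$ to a maximizer of $q_0$ gives $c\ge c_2$. □

Together the lemmata determine the best uniform bound.

THEOREM 1. *Let $c_1$ and $c_2$ be given by* **4**.

(i) *For each $c>c_1$, the policy $\pi^c$ satisfies*
$$R^{\pi^c}_\mu(t)\le M(\mu)\{\log t-\tfrac12\log\log t-\log\log\log t+c+o(1)\}+\sum_i\Delta_i$$
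*for all $\mu\in\mathbb R^N$, where the $o(1)$ term does not depend on $\mu$.*

(ii) *No policy satisfies such a bound with $c<c_1$. Thus* **2** *holds.*

(iii) *As $T\to\infty$,*
$$\inf_\pi r^\pi(T)=\log T-\tfrac32\log\log T-\log\log\log T+c_2+o(1).$$

*Proof:* Multiply the inequality of *Lemma 3* by $\Delta_i/I_i$ and sum over the inferior populations. For $\pi^c$ this proves *i*. For $\pi^{c,T}$ it proves the upper bound in *iii*, since $c>c_2$ is arbitrary.

If a policy satisfied the bound in *i* with $c<c_1$, it would satisfy the hypothesis of *Lemma 5i* with any constant between $c$ and $c_1$. That is impossible, which proves *ii*. In the same way, *Lemma 5ii* gives the lower bound in *iii*. □

*Remark:* By *i* and the lower bound of ref. 2, $\pi^c$ has all three properties that Theorem 1 of ref. 1 establishes for $\pi^0$. It also does strictly better than $\pi^0$ at every fixed $\mu$ with $M(\mu)>0$.

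To see this, note that under $\pi^0$ the inferior populations receive fewer than $T/4$ of the first $T$ samples with probability $1-O(\log T/T)$. Some best population is then chosen after time $T/2$ at a sample size above $T/(5N)$. Except with negligible probability, its index at that time is below $\mu^*+T^{-1/3}$. So, for inferior $i$, $n_i(T)$ is at least the first $n$ with

$$\bar Y_{in}+\sigma_i\{2\log(T/3)/n\}^{1/2}<\mu^*+T^{-1/3}.$$

The comparison **12** and Wald's identity, applied to the constant boundary $\log(T/3)$, give $I_i\mathbf En_i(T)\ge\log T-O(1)$. Hence

$$R^{\pi^0}_\mu(T)-R^{\pi^c}_\mu(T)\ge M(\mu)\{\tfrac12\log\log T+\log\log\log T\}-O(1)\to\infty .$$

1. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
2. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
3. Ren, H. & Zhang, C.-H. (2024) *On Lai's Upper Confidence Bound in Multi-Armed Bandits,* arXiv:2410.02279.
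4. Lattimore, T. & Szepesvári, C. (2020) *Bandit Algorithms* (Cambridge Univ. Press, Cambridge, U.K.).
5. Garivier, A., Ménard, P. & Stoltz, G. (2019) *Math. Oper. Res.* **44,** 377–399.
6. Honda, J. & Takemura, A. (2015) *J. Mach. Learn. Res.* **16,** 3721–3756.
7. Garivier, A., Hadiji, H., Ménard, P. & Stoltz, G. (2022) *J. Mach. Learn. Res.* **23,** arXiv:1805.05071.
8. Lattimore, T. (2018) *J. Mach. Learn. Res.* **19**(20), 1–32.
9. Lai, T. L. (1987) *Ann. Statist.* **15,** 1091–1114.
10. Lai, T. L. & Siegmund, D. (1977) *Ann. Statist.* **5,** 946–954, and (1979) **7,** 60–76.
11. Pollak, M. (1978) *Ann. Statist.* **6,** 910–916.
12. Lorden, G. (1977) *Ann. Statist.* **5,** 1–21.
13. Rissanen, J. (1984) *IEEE Trans. Inf. Theory* **30,** 629–636.
14. Woodroofe, M. (1982) *Nonlinear Renewal Theory in Sequential Analysis* (SIAM, Philadelphia).
15. Chow, Y. S., Robbins, H. & Siegmund, D. (1971) *Great Expectations: The Theory of Optimal Stopping* (Houghton Mifflin, Boston).
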